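# A Short Convergence Proof for Gradient-based Improper Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Zaki, Mohan, Gopalan and Mannor (2022) study softmax policy gradient over mixtures of $M$ given controllers. Their main theorem bounds the suboptimality after $t$ steps by a multiple of $M/(c_t^2t)$, where $c_t$ is the least probability given so far to a controller used by the best mixture. We prove this theorem in about a page, from first principles, with the same learning rate and under the assumptions of the original proof. The argument needs no second derivative of the value function and no policy gradient theorem, and it removes the factor $M$. A separate argument removes $c_t$ asymptotically. This establishes, under the same assumptions, the $\mathcal O(1/t)$ rate conjectured in that paper.

## 1. Introduction

In improper reinforcement learning, a learner holds $M$ controllers for a Markov decision process (MDP) and follows a randomly drawn one at each step. The distribution of the draw is the same in every state, and it is tuned by gradient ascent on its softmax parameters. The main result of Zaki et al. (2022, Theorem 4.2), hereafter ZMGM, says that with learning rate $\eta_0=(1-\gamma)^2/(7\gamma^2+4\gamma+5)$,

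$$
V^*(\rho)-V^{\pi_t}(\rho)=\mathcal O\!\left(\frac1t\,\frac{M\gamma^2}{c_t^2(1-\gamma)^3}\right). \tag{1}
$$

Most of their proof goes into smoothness of the value function. It bounds the first and second derivatives of the policy, the transition matrix and the reward, and combines them in a four-term formula for the second derivative of the value. The rest uses the policy gradient theorem, two value difference lemmas, a Łojasiewicz-type inequality and an induction.

**Overview of the approach.** Gradient ascent needs only a lower bound on the value at the next iterate. The value is a sum of nonnegative monomials in the mixture weights, and applying $x\ge1+\log x$ to each monomial gives such a bound. One linear identity then expresses both the suboptimality and the slope towards the best mixture as weighted sums of the same nonnegative vector. Comparing the weights and telescoping finishes the proof.

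**Our Contributions.**

- We give a short, self-contained proof of the main theorem of ZMGM (Theorem 4.1, proved in Appendix A). Our bound is smaller than the one their argument arrives at by a factor of at least $M/(1-\gamma)$.
- The proof justifies the learning rate $\eta_0$. The smoothness lemma of ZMGM states a constant of order $(1-\gamma)^{-2}$, but its calculation ends at $(1-\gamma)^{-3}$, which does not cover $\eta_0$ for $\gamma$ near 1.
- As a complement, we prove an $\mathcal O(1/t)$ rate that does not involve $c_t$ (Theorem 5.1). The main proof does not use this result.

We do not treat the actor-critic results of ZMGM.

**Related Work.**

**Policy gradient.** The outline "ascent, Łojasiewicz inequality, recursion" is due to Mei et al. (2020), who build on Agarwal et al. (2021). Zaki et al. (2021, 2022) adapted it to mixtures, and we know of no later proof of their theorem. We keep the outline and simplify its steps. The value difference identity, and its use along a segment of policies, go back to Kakade and Langford (2002). The elementary analysis of Liu et al. (2024) concerns policies with separate parameters for each state.

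**Smoothness.** Yuan et al. (2022) obtain smoothness of order $(1-\gamma)^{-2}$ for general parameterizations, which could replace the lemma of ZMGM. That route estimates the Hessian of the value and the second moment of a sum of scores. Ours needs neither.

**Likelihood lower bounds.** Bounding a nonnegative sum through logarithms is a classical device (Baum and Eagon, 1967). In policy search it appears in Dayan and Hinton (1997), Le Roux (2016) and Vaswani et al. (2022), and Wang et al. (2026) use it to derive rates for bandits. Lemma 4.3 is an application of this idea.

**Exponentiated logits.** Appendix B tracks $e^{-\theta(m)}$, as Lattimore (2026) and Barzdukas et al. (2026) do in their analyses of softmax dynamics. Its convergence step adapts to MDPs an argument that Bengio et al. (2026) give for gradient flow with a single state.

## 2. Motivating Examples

Two examples show how (1) has to be read. Each has two states and two controllers. The algorithm starts from the uniform mixture and ascends $V^\pi(\mu)$, where $\mu$ is a distribution over initial states.

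### 2.1 An Assumption Is Needed

Let controller $m\in\{1,2\}$ move the system to state $m$, earning 1 if it was already there and 0 otherwise. For uniform $\rho=\mu$,

$$
V^\pi(\mu)=\frac12+\frac{\gamma}{1-\gamma}\left(\pi(1)^2+\pi(2)^2\right).
$$

The uniform mixture is a stationary point. So $c_t=1/2$, and the suboptimality equals $\gamma/(2(1-\gamma))$ forever. Hence (1) is false without a further hypothesis. ZMGM impose one in their appendix "Proofs for MDPs", and it is Assumption 3.2 below.

### 2.2 The Hidden Constant

Let both states be absorbing, and let the only nonzero reward be 1, earned by controller 1 in state 1. This example satisfies the assumptions below. Take $\rho(1)=1$. For fixed $t$, as $\mu(1)\to0$ the gradient tends to zero and the suboptimality tends to $1/(2(1-\gamma))$, while $c_t=1/2$. So the constant in (1) must include a distribution mismatch factor.

At $t=1$ the suboptimality is at least $1/2$ for every $\gamma$, so the factor $\gamma^2$ cannot be taken literally as $\gamma\to0$. We read it as the polynomial $7\gamma^2+4\gamma+5\in[5,16]$ that appears in the original proof.

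## 3. Problem Statement and Notation

Fix a finite MDP $(\mathcal S,\mathcal A,P,r,\rho,\gamma)$ with $\gamma\in(0,1)$, and stationary controllers $K_1,\dots,K_M$. Controller $m$ has reward vector and transition matrix

$$
r_m(s)=\sum_aK_m(s,a)r(s,a),\qquad P_m(s,s')=\sum_aK_m(s,a)P(s'\mid s,a).
$$

State distributions are row vectors. Quotients and inequalities between vectors are entrywise.

**Mixtures.** A mixture is a probability vector $\pi$ on $[M]$, and $e_m$ is the point mass at $m$. Put $r_\pi=\sum_m\pi(m)r_m$, $P_\pi=\sum_m\pi(m)P_m$, and

$$
N_\pi=(I-\gamma P_\pi)^{-1}=\sum_{n\ge0}\gamma^nP_\pi^n,\qquad V^\pi=N_\pi r_\pi,\qquad V^\pi(\mu)=\mu V^\pi .
$$

The discounted visitation measure is $d^\pi_\mu=(1-\gamma)\mu N_\pi\ge(1-\gamma)\mu$. Let $\pi^*$ be a mixture maximizing $V^\pi(\rho)$, and let $V^*=V^{\pi^*}$.

The advantage of a mixture $q$ over $\pi$ is the vector

$$
A^\pi_q=r_q+\gamma P_qV^\pi-V^\pi .
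$$

It is affine in $q$ and vanishes at $q=\pi$. Since $A^\pi_q=(I-\gamma P_q)(V^q-V^\pi)$, we have

$$
V^q-V^\pi=N_qA^\pi_q. \tag{2}
$$

**The Softmax Policy Class.** For $\theta\in\mathbb R^M$, let $\pi_\theta(m)=e^{\theta(m)}/\sum_je^{\theta(j)}$ and $J(\theta)=V^{\pi_\theta}(\mu)$. We take $\mu$ to have full support, as ZMGM implicitly do, since their estimates involve $\|1/\mu\|_\infty$. Their two assumptions are in force from here on.

**Assumption 3.1.** All rewards lie in $[0,1]$.

**Assumption 3.2.** $A^{\pi_\theta}_{\pi^*}\ge0$ for every $\theta$.

## 4. Improper Learning with Exact Gradients

> **Algorithm 1: SoftMax PG** (ZMGM)
>
> **Input:** learning rate $\eta$, state distribution $\mu$.
>
> **Initialize:** $\theta_1=(1,\dots,1)$.
>
> **For** $t=1,2,\dots$: set $\pi_t=\pi_{\theta_t}$, $g_t=\nabla J(\theta_t)$ and $\theta_{t+1}=\theta_t+\eta g_t$.

We omit the actions played along the way, since they do not affect the iterates.

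**Convergence Guarantees.** Define

$$
c_t=\min_{k\le t}\ \min_{m:\pi^*(m)>0}\pi_k(m),\qquad
D_t=\max_{k\le t}\left\|\frac{d^{\pi^*}_\mu}{d^{\pi_k}_\mu}\right\|_\infty,\qquad
\kappa=\left\|\frac{d^{\pi^*}_\mu}{\mu}\right\|_\infty .
$$

Here $D_t$ is the mismatch coefficient of ZMGM's Lemma 4.5, taken at $\rho=\mu$ along the iterates. It satisfies $D_t\le\kappa/(1-\gamma)$.

**Theorem 4.1 (Convergence of SoftMax PG).** *Let $0<\eta\le(1-\gamma)^2$, for example $\eta=\eta_0$. For all $t\ge1$,*

$$
V^*(\rho)-V^{\pi_t}(\rho)\le\frac{2D_t^2}{\eta\,c_t^2\,t}\left\|\frac\rho\mu\right\|_\infty .
$$

**Remark 4.2 (Comparison with ZMGM).** At $\eta=\eta_0$ the bound is

$$
\frac1t\cdot\frac{7\gamma^2+4\gamma+5}{c_t^2(1-\gamma)^2}\cdot 2D_t^2\left\|\frac\rho\mu\right\|_\infty .
$$

With the mismatch coefficients as the hidden constant, this is (1) with a factor $M/(1-\gamma)$ to spare.

ZMGM do not specify their hidden constant, but the explicit bound reached in their appendix is

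$$
\frac{2M\kappa^2}{\eta_0(1-\gamma)^3c_t^2\,t}\left\|\frac1\mu\right\|_\infty .
$$

Since $D_t\le\kappa/(1-\gamma)$ and $\rho\le1$, Theorem 4.1 implies this bound for every $t$, again with a factor $M/(1-\gamma)$ to spare.

The proof uses two lemmas.

**Lemma 4.3 (Ascent).** *For all $\theta,h\in\mathbb R^M$,*

$$
J(\theta+h)\ge J(\theta)+\langle\nabla J(\theta),h\rangle-\frac{\|h\|_2^2}{2(1-\gamma)^2}.
$$

**Lemma 4.4 (Slope towards a mixture).** *For $\pi=\pi_\theta$ and any mixture $q$,*

$$
\langle\nabla J(\theta),\,q/\pi\rangle=\mu N_\pi A^\pi_q .
$$

## 5. Discussion on $c_t$ and $D_t$

Theorem 4.1 gives a $1/t$ rate when $c_t$ stays away from zero. ZMGM conjecture this rate on the basis of experiments. Also, $D_t$ may grow as $\gamma\to1$, so one may ask for a constant in (1) that depends on $\mu$ and $\rho$ alone. The argument of ZMGM does not provide one. The next theorem addresses both questions.

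**Theorem 5.1.** *Let $0<\eta\le(1-\gamma)^2$.*

*(a) For all $t\ge1$,*

$$
V^*(\rho)-V^{\pi_t}(\rho)\le\frac{2\kappa M\log(3t)}{\eta(1-\gamma)\,c_t\,t}\left\|\frac\rho\mu\right\|_\infty .
$$

*(b) Whatever the behavior of $c_t$,*

$$
\limsup_{t\to\infty}\ t\left(V^*(\rho)-V^{\pi_t}(\rho)\right)\le\frac{M}{2\eta}\left\|\frac\rho\mu\right\|_\infty .
$$

Part (b) is the conjectured rate. At $\eta=\eta_0$ it also gives (1) for all sufficiently large $t$, with a constant depending only on $\mu$ and $\rho$. As $\kappa\le\|1/\mu\|_\infty$, part (a) gives this stricter form of (1) for every $t$, with $\log(3t)$ in place of one factor $1/c_t$. We do not claim the stricter form for every $t$ without the logarithm.

**Remark 5.2.** Assumption 3.2 is strong. Step 2 in Appendix B.3 shows that it makes every controller in the support of $\pi^*$ optimal by itself. So neither the original proof nor ours covers instances where a mixture strictly outperforms all the base controllers.

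## Appendix A. Proofs for the Main Theorem

### A.1 Proof of Lemma 4.3

Expand $J(\theta)=\sum_{n\ge1}\gamma^{n-1}\mu P_{\pi_\theta}^{n-1}r_{\pi_\theta}$ into the monomials

$$
f_w(\theta)=\gamma^{n-1}\left(\mu P_{w_1}\cdots P_{w_{n-1}}r_{w_n}\right)\prod_{i=1}^n\pi_\theta(w_i),\qquad w\in[M]^n .
$$

They are nonnegative, and those of degree $n$ sum to at most $\gamma^{n-1}$. Discard the ones that vanish identically. We have

$$
\nabla\log\pi_\theta(m)=e_m-\pi_\theta,\qquad
\nabla^2\log\pi_\theta(m)=\pi_\theta\pi_\theta^\top-\operatorname{diag}(\pi_\theta)\succeq-I .
$$

The first formula gives $\|\nabla f_w\|_2\le2nf_w$, so the series can be differentiated term by term. The second gives $\nabla^2\log f_w\succeq-nI$. By $x-1\ge\log x$ and Taylor's theorem,

$$
f_w(\theta+h)-f_w(\theta)\ \ge\ f_w(\theta)\log\frac{f_w(\theta+h)}{f_w(\theta)}\ \ge\ \langle\nabla f_w(\theta),h\rangle-\frac n2f_w(\theta)\|h\|_2^2 .
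$$

Sum over all $w$ and use $\sum_{n\ge1}n\gamma^{n-1}=(1-\gamma)^{-2}$. ∎

### A.2 Proof of Lemma 4.4

For $q_\epsilon=\pi+\epsilon(q-\pi)$, identity (2) reads $V^{q_\epsilon}-V^\pi=\epsilon N_{q_\epsilon}A^\pi_q$. So the derivative of $\pi\mapsto V^\pi(\mu)$ in the direction $q-\pi$ is $\mu N_\pi A^\pi_q$. The softmax Jacobian $\operatorname{diag}(\pi)-\pi\pi^\top$ maps $q/\pi$ to $q-\pi$, and the chain rule gives the claim. ∎

### A.3 Proof of Theorem 4.1

Let $\delta_k=V^*(\mu)-J(\theta_k)$ and $A_k=A^{\pi_k}_{\pi^*}\ge0$. By (2), $V^*-V^{\pi_k}=N_{\pi^*}A_k\ge0$. Hence $\delta_k\ge0$ and

$$
V^*(\rho)-V^{\pi_t}(\rho)\le\|\rho/\mu\|_\infty\,\delta_t. \tag{3}
$$

For $k\le t$, the definition of $D_t$ and Lemma 4.4 give

$$
\delta_k=\mu N_{\pi^*}A_k\ \le\ D_t\,\mu N_{\pi_k}A_k=D_t\,\langle g_k,\pi^*/\pi_k\rangle\ \le\ \frac{D_t}{c_t}\|g_k\|_2 , \tag{4}
$$

where the last step uses $\|\pi^*/\pi_k\|_1\le1/c_t$. Lemma 4.3 with $h=\eta g_k$ gives

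$$
\delta_k-\delta_{k+1}\ge\frac\eta2\|g_k\|_2^2 . \tag{5}
$$

Thus $\delta_k-\delta_{k+1}\ge a\delta_k^2$ for $k\le t$, where $a=\eta c_t^2/(2D_t^2)$.

We may assume $\delta_t>0$, so that $\delta_1\ge\dots\ge\delta_t>0$. Dividing by $\delta_k\delta_{k+1}$ gives $1/\delta_{k+1}-1/\delta_k\ge a$ for $k<t$. Also $1/\delta_1\ge a$, because $\delta_2\ge0$. Summing gives $1/\delta_t\ge at$, and (3) completes the proof. ∎

## Appendix B. Proof of Theorem 5.1

By (3), it suffices to bound $\delta_t$. Put $D=\kappa/(1-\gamma)$, so that $D_t\le D$ for all $t$.

### B.1 Two Estimates on the Logits

A common shift of the logits changes nothing, so take $\theta_1=0$. Lemma 4.4 with $q=\pi_t$ gives $\sum_mg_t(m)=0$. Hence $\sum_m\theta_t(m)=0$ and $Z_t:=\sum_me^{\theta_t(m)}\ge1$.

Advantages are at most $1/(1-\gamma)$ in absolute value, and $\mu N_\pi$ has total mass $1/(1-\gamma)$. So Lemma 4.4 with $q=e_m$ gives $|\eta g_t(m)|\le\pi_t(m)\le1$.

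Now $e^{-\theta_t(m)}\pi_t(m)=1/Z_t$, and $e^x\le1+2x$ on $[0,1]$. Therefore $e^{-\theta_{t+1}(m)}\le e^{-\theta_t(m)}+2/Z_t$. This bounds every logit from below, and since the logits sum to zero,

$$
\max_m\theta_{t+1}(m)\le(M-1)\log\Big(1+2\sum_{k\le t}1/Z_k\Big). \tag{6}
$$

Let $\Phi_t=\sum_m\pi^*(m)e^{-\theta_t(m)}$, so $\Phi_1=1$. We use $e^{-x}\le1-x+x^2$ on $[-1,1]$, together with $\langle g_t,\pi^*/\pi_t\rangle\ge\delta_t/D$ from (4), to get

$$
\Phi_{t+1}\le\left(1+\eta^2\|g_t\|_2^2\right)\Phi_t-\frac{\eta\,\delta_t}{D\,Z_t}. \tag{7}
$$

By (5), $\sum_t\eta^2\|g_t\|_2^2\le2\eta\delta_1\le2$.

### B.2 Proof of Part (a)

For $k\le t$ we have $Z_k\Phi_k=\|\pi^*/\pi_k\|_1\le1/c_t$ and $\delta_k\ge\delta_t$. So (7) gives

$$
\Phi_{k+1}\le\Phi_k\exp\left(\eta^2\|g_k\|_2^2-\eta c_t\delta_t/D\right),
$$

and therefore $\Phi_{t+1}\le\exp(2-t\eta c_t\delta_t/D)$. On the other hand, (6) gives $\Phi_{t+1}\ge(1+2t)^{-(M-1)}$. Hence

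$$
t\eta c_t\delta_t/D\le2+(M-1)\log(1+2t)\le2M\log(3t). \qquad ∎
$$

### B.3 Proof of Part (b)

The sequence $\delta_t$ is nonnegative and nonincreasing, so we may assume it is always positive.

*Step 1: $\delta_t\to0$.* By (7), $\Phi_t\le e^2$ for all $t$. Summing (7) then shows that $\sum_t\delta_t/Z_t<\infty$. If $\delta_t$ had a positive limit, we would have $\sum_t1/Z_t<\infty$. By (6), $Z_t$ would then be bounded, which contradicts the convergence of this sum.

*Step 2: the mass moves to optimal controllers.* By continuity, $A^\pi_{\pi^*}\ge0$ for every mixture $\pi$. For $\pi=(1-\epsilon)\pi^*+\epsilon e_m$ with $0<\epsilon<1$,

$$
0=A^\pi_\pi=(1-\epsilon)A^\pi_{\pi^*}+\epsilon A^\pi_{e_m},
$$

so $A^\pi_{e_m}\le0$. Letting $\epsilon\to0$ gives $b_m:=-A^{\pi^*}_{e_m}\ge0$.

Let $B=\{m:b_m=0\}$. This set contains the support of $\pi^*$, because $\sum_m\pi^*(m)b_m=0$. By (2), every mixture $q$ satisfies

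$$
V^*-V^q=N_q\sum_mq(m)b_m .
$$

So $V^q=V^*$ whenever $q$ is supported on $B$. Taking $q=\pi_t$ gives $\delta_t\ge\sum_m\pi_t(m)\,\mu b_m$. Since $\mu b_m>0$ for $m\notin B$, Step 1 implies $\pi_t(B)\to1$.

*Step 3: the rate.* Let $q_t$ be $\pi_t$ conditioned on $B$, so that $V^{q_t}=V^*$. By Lemma 4.4 and (2),

$$
\frac1{\pi_t(B)}\sum_{m\in B}g_t(m)=\mu N_{\pi_t}(I-\gamma P_{q_t})(V^*-V^{\pi_t})
=\delta_t+\gamma\mu N_{\pi_t}(P_{\pi_t}-P_{q_t})(V^*-V^{\pi_t}).
$$

The last term is $o(\delta_t)$, because $\|\pi_t-q_t\|_1\to0$ and $\|V^*-V^{\pi_t}\|_\infty\le\|1/\mu\|_\infty\delta_t$. The coordinates of $g_t$ sum to zero, so $\|g_t\|_1\ge(2-o(1))\delta_t$. By Cauchy–Schwarz, $\|g_t\|_2^2\ge(4-o(1))\delta_t^2/M$. Now (5) gives

$$
\frac1{\delta_{t+1}}-\frac1{\delta_t}\ge(2-o(1))\frac\eta M ,
$$

and summing yields $\limsup_t t\delta_t\le M/(2\eta)$. ∎
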